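# An Infeasible-Interior-Point Algorithm that Solves Todd's Planted Linear Programs with Õ(n^{1/3}) Expected Linear Solves, for Every Constraint Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that finds an exact optimal solution of any solvable standard form linear program with $n$ variables. Let $\xi=\hat x+\hat s$ for a strictly complementary solution, and let $\kappa$ be the ratio of the largest component of $\xi$ to the harmonic mean of its components. Up to factors polylogarithmic in $n$, $\kappa$ and the scale of $\xi$, the algorithm solves $(n\kappa)^{1/3}$ linear systems of the usual interior point type, in exact arithmetic. It needs no knowledge of $\xi$, and the bound involves no condition number of the constraint matrix. For Todd's planted model, in which the components of $\xi$ are half-normal, the expected number of systems is $O(n^{1/3}\ln^7 n)$. This holds for every constraint matrix of full row rank, even one chosen after the solution has been planted.

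**Keywords:** Linear Programming, Average-Case Behavior, Infeasible-Interior-Point Algorithm, Strict Complementarity.

## 1. Introduction

Anstreicher, Ji, Potra, and Ye (1999) studied the infeasible-interior-point method of Potra (1994) on a random model of Todd (1991). In that model the constraint matrix is Gaussian, and a strictly complementary solution with half-normal positive components is planted. Their algorithm is told nothing about the planted solution, and reaches an exact optimum in $O(n\ln n)$ expected iterations. For the self-dual method of Ye, Todd, and Mizuno (1994), the same authors obtained $O(\sqrt n\ln n)$ (Anstreicher et al. 1993, corrected in Section 4 of the 1999 paper). Later probabilistic analyses also randomize the matrix. Examples are the smoothed analysis of Dunagan, Spielman, and Teng (2011), and the analysis of a first-order method on Todd's model by Xiong (2025).

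These interior point results have two limitations. The factor $\sqrt n$ is already present in the worst-case bound of Renegar (1988), so randomness only replaces the bit size of the data by $\ln n$. Moreover, a Gaussian matrix bears little resemblance to the structured and often ill-conditioned matrices of applications.

For general linear programs, the best published bound on the number of linear systems has the square root of the rank in place of $\sqrt n$ (Lee and Sidford 2019). Smaller exponents are known for special problems. These include unit capacity flows (Mądry 2013; Kathuria, Liu, and Sidford 2020), problems with M-matrices (Vladu 2025), and approximate $\ell_\infty$ regression (Carmon et al. 2020; Jambulapati, Liu, and Sidford 2022).

In this paper we remove both limitations. For a strictly complementary solution $(\hat x,\hat s)$, put

$$\xi=\hat x+\hat s,\qquad \xi_{\max}=\max_j\xi_j,\qquad \kappa=\frac{\xi_{\max}}{n}\sum_{j=1}^n\frac1{\xi_j}. \tag{1.1}$$

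Our basic result, Theorem 4.3, is deterministic. Any linear program that has an optimal solution can be solved exactly using

$$O\big(U\ln^6(1+U)\big)\ \text{ linear systems, where }\ U=(1+|\ln\xi_{\max}|)\,(n\kappa)^{1/3}.$$

The use of the harmonic mean is essential. In Todd's model $\xi_{\max}/\min_j\xi_j$ is typically of order at least $n$, while $\kappa$ is polylogarithmic.

Two probabilistic results follow.

- If the planted values are half-normal, the expected number of systems is $O(n^{1/3}\ln^7n)$ for an arbitrary matrix of full row rank (Theorem 6.3). No independence assumption is used.
- If only the costs and the lower bounds of a linear program receive Gaussian perturbations of size $\sigma$, then instances with $\xi_{\max}\le\rho$, for a given $\rho\ge\sigma$, contribute $\tilde O((n\rho/\sigma)^{1/3})$ systems to the expectation (Theorem 6.2).

We know of no published bound with an exponent below $1/2$ for either model when the matrix is arbitrary and its rank and nullity are proportional to $n$.

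The algorithm does not follow the usual central path. It smooths each complementarity condition, in the manner of Chen and Mangasarian (1996), and applies a proximal point iteration with an anchor (Halpern 1967) and an extrapolated predictor. Anchoring and extrapolation were recently combined to obtain optimal high-order methods for monotone problems (H. Zhang et al. 2026; X. Zhang et al. 2026; Jiang and Yoon 2026). The underlying rate, the $2/3$ power of the distance to a solution measured in Newton radii, is that of Carmon et al. (2020). With one common smoothing width, however, this distance is about $\|\xi\|/\min_j\xi_j$, which suggests nothing better than $n$ steps for Todd's model.

The new ingredient is a separate width for each variable, which the algorithm learns as it runs and which also defines the proximal metric. The optimality conditions turn out to be monotone jointly in the variables and the widths. This is the homogenization of Andersen and Ye (1999), applied with one homogenizing variable per coordinate. It lets us shrink the widths without losing the acceleration. Reweighting troublesome coordinates is in the spirit of the width reduction of Christiano et al. (2011).

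## 2. The Infeasible-Interior-Point Algorithm

Products, quotients and scalar functions of vectors are taken componentwise. The vector of ones is $e$, and $\|\cdot\|$ is the Euclidean norm. We consider

$$\text{(LP)}\quad\min\{c^\top x\mid Ax=b,\ x\ge0\},\qquad\quad\text{(LD)}\quad\max\{b^\top y\mid A^\top y+s=c,\ s\ge0\},$$

where $A$ is $m\times n$ of rank $m$. If LP has an optimal solution, then it has a strictly complementary one, with $\xi=\hat x+\hat s>0$ (Goldman and Tucker 1956). We write $B=\{j\mid\hat x_j>0\}$, $N=\{j\mid \hat s_j>0\}$ and $\hat z=\hat x-\hat s$.

A *solve* is the solution of one linear system with matrix $ADA^\top$, where $D$ is positive and diagonal. We work in exact real arithmetic. Apart from a few eliminations in Section 4, the only other work consists of $O(1)$ products with $A$ and $A^\top$, and $O(1)$ componentwise operations, per solve.

Let $A^+=A^\top(AA^\top)^{-1}$, $P=A^+A$ and $Q=I-P$; if $m=0$, take $P=0$. We measure infeasibility by the vector

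$$r(x,s)=A^+(Ax-b)-Q(s-c),$$

which costs one solve. With $r=r(x,s)$, we have

$$A(x-r)=b,\qquad s+r-c\in\operatorname{range}(A^\top),\qquad r(x+u,s-u)=r+u. \tag{2.1}$$

For the differences between any two pairs $(x,s)$ we have $\Delta r=P\Delta x-Q\Delta s$. Hence

$$(\Delta x-\Delta s)^\top\Delta r=\|\Delta r\|^2-\Delta x^\top\Delta s. \tag{2.2}$$

For an integer $p\ge4$ define

$$\phi(t)=\max\{t,0\}+\frac1{2p}(1+|t|)^{-p},\qquad \pi(t)=\phi(t)\phi(-t).$$

An iterate consists of a vector $z\in\mathbf R^n$ and a vector of *widths* $0<\gamma\le e$. It determines

$$\theta=z/\gamma,\qquad x=\gamma\phi(\theta),\qquad s=\gamma\phi(-\theta),\qquad r=r(x,s). \tag{2.3}$$

Thus $(x,s)>0$, $x-s=z$ and $xs=\gamma^2\pi(\theta)$. The following facts are proved in the Appendix.

**Lemma 2.1.**

(a) $0<\phi'<1$, $\phi'(t)+\phi'(-t)=1$, and $\ln\phi'$ is $(p+1)$-Lipschitz.

(b) $1/(2p)\le\phi(|t|)\le1+|t|$. If $|t|\ge1$, then $(1+|t|)^2\pi(t)\le2^{-p}$.

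(c) For all $t,t'$, we have $(\phi(t')-\phi(t))(\phi(-t)-\phi(-t'))\ge\frac2p\big(\sqrt{\pi(t')}-\sqrt{\pi(t)}\big)^2$.

The algorithm has one parameter $H\ge H_0$, where $H_0$ is a sufficiently large absolute constant. We call $H$ *admissible* if some strictly complementary solution satisfies

$$\xi\le e,\qquad \sum_j1/\xi_j\le H. \tag{2.4}$$

In that case $n\le H$ and $\xi_j\ge1/H$. Section 4 removes the need to know the scale of $\xi$ or an admissible $H$. Set

$$p=\lceil10\log_2H\rceil,\quad \epsilon=\frac1{2p},\quad C=2200\ln H,\quad \tau=(CH)^{-1/3},\quad\delta=\frac\tau8,\quad\lambda_k=\frac{H^2}{(1+\delta)^k}.$$

Let $K$ be the first $k$ with $\lambda_k\le H^{-9}$. For $H\ge H_0$ we have $K\tau\le90\ln H$, and

$$C\ge\max\{48,\,24K\tau\},\quad \tau\le\epsilon\le\tfrac1{300},\quad 64K\tau^2\le\epsilon,\quad 2^{-p}\le\tau\lambda_K,\quad 2\sqrt H\le\tau^2\lambda_0. \tag{2.5}$$

The algorithm starts from $z^0=0$, $\gamma^0=e$, $v^0=0$. For $k=0,\dots,K-1$ it performs three steps.

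*Width step.* Set

$$g^k=\frac{\gamma^kx^ks^k}{C\lambda_k},\qquad \nu^k=\min\{g^k,\epsilon e\},\qquad\gamma^{k+1}=\frac{\gamma^k}{1+\nu^k}. \tag{2.6}$$

*Predictor step.* Set $w^k=(1+\delta)v^k/(1+\nu^k)$ and $\bar\theta=z^k/\gamma^{k+1}+w^k$.

*Corrector step.* Starting from $\bar\theta$, find $z^{k+1}$ such that, with $v^{k+1}=(z^{k+1}-z^k)/\gamma^{k+1}$,

$$\gamma^{k+1}r^{k+1}=-\lambda_{k+1}f^{k+1},\qquad f^{k+1}=v^{k+1}+\tau\theta^{k+1}+\omega^{k+1},\qquad\|\omega^{k+1}\|\le\tau^2. \tag{2.7}$$

In (2.7), $v$ is the proximal term, $\tau\theta$ is the anchor, and $\omega$ is the permitted error. The error of the predictor is

$$d_{k+1}=\|\theta^{k+1}-\bar\theta\|=\|v^{k+1}-w^k\|.$$

The next proposition, also proved in the Appendix, shows that the cost of a corrector step is nearly linear in this error.

**Proposition 2.2.** Let $0<\gamma\le e$, $\mu>0$, $\iota>0$ and $\theta^c,\bar\theta\in\mathbf R^n$. The map $G(\theta)=\gamma\, r(\gamma\phi(\theta),\gamma\phi(-\theta))$ is monotone and 1-Lipschitz, and the equation $G(\theta)+\mu(\theta-\theta^c)=0$ has a unique solution $\theta^*$. A point within distance $\iota$ of $\theta^*$ can be computed from $\bar\theta$ with $O(p(1+d)\Lambda^2)$ solves, where

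$$d=\|\theta^*-\bar\theta\|,\qquad \Lambda=\ln\big(p+d+1/\mu+1/\iota+1/\min_j\gamma_j\big).$$

The procedure does not need to know $d$.

To obtain (2.7), apply the proposition with

$$\gamma=\gamma^{k+1},\qquad \mu=(1+\tau)\lambda_{k+1},\qquad \theta^c=\frac{z^k}{(1+\tau)\gamma^{k+1}},\qquad \iota=\frac{\tau^2}{2+1/\lambda_{k+1}}.$$

Then $\|\omega^{k+1}\|\le(1+\mu)\iota/\lambda_{k+1}\le\tau^2$, and $d\le d_{k+1}+1$.

## 3. Convergence Analysis

Throughout this section $H$ is admissible, and $(\hat x,\hat s)$ satisfies (2.4). We will show that the mean of the $d_k^2$ is bounded by a constant. We also define $g^K$, $\nu^K$ and $\gamma^{K+1}$ by (2.6).

Since $r^0=P(x^0-\hat x)-Q(s^0-\hat s)$, we have $\|r^0\|\le2\sqrt n$. By (2.5), relation (2.7) therefore holds at index $0$ as well, with $\omega^0=-r^0/\lambda_0$.

Coordinates with $|\theta_j|>1$ have almost no effect on the widths. Indeed $g=\gamma^3\pi(\theta)/(C\lambda)$, so Lemma 2.1(b) and (2.5) give, at every iterate,

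$$Cg_j(1+|\theta_j|)^2/\gamma_j^2\le\tau\qquad\text{whenever }|\theta_j|>1. \tag{3.1}$$

We begin with the joint monotonicity mentioned in the Introduction.

**Lemma 3.1.** Let $(z,\gamma)$ and $(z',\gamma')$ be two iterates, and write $\pi_j=\pi(\theta_j)$, $\pi_j'=\pi(\theta'_j)$. Then

$$(r'-r)^\top(z'-z)+\sum_j(\gamma'_j-\gamma_j)(\gamma_j'\pi_j'-\gamma_j\pi_j)\ \ge\ \frac2p\sum_j\gamma_j\gamma_j'\Big(\sqrt{\pi_j'}-\sqrt{\pi_j}\Big)^2.$$

Proof: By (2.2), the first term is at least $-(x'-x)^\top(s'-s)$. In one coordinate, write $x=\gamma\alpha$, $s=\gamma\beta$, $x'=\gamma'\alpha'$ and $s'=\gamma'\beta'$. Expansion gives

$$-(x'-x)(s'-s)+(\gamma'-\gamma)(\gamma'\alpha'\beta'-\gamma\alpha\beta)=\gamma\gamma'(\alpha'-\alpha)(\beta-\beta').$$

Now apply Lemma 2.1(c). $\square$

For a scalar $g\ge0$ and $\nu=\min\{g,\epsilon\}$, define

$$\Psi(g)=\int_0^g\min\{t,\epsilon\}\,dt=\nu g-\nu^2/2.$$

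Then

$$\nu^2\le2\Psi(g),\qquad 0\le g-\nu\le\Psi(g)/\epsilon. \tag{3.2}$$

We track two quantities. The first measures how fast the iterates move, and the second measures their size in the current metric:

$$E_k=\frac{1+\tau}2\|v^k\|^2+C\sum_j\frac{\Psi(g^k_j)}{\gamma^k_j},\qquad M_k=\|\theta^k\|^2+2C\sum_j\frac1{\gamma_j^k}.$$

Note that $E_0\le C\sum_jg_j^0\le n/\lambda_0\le1$.

**Lemma 3.2.** For $0\le k<K$,

$$E_{k+1}+\tfrac12d_{k+1}^2\le(1-\tau/4)E_k+\tau^3M_k.$$

Proof: Unprimed symbols refer to index $k$, and primed symbols to index $k+1$. We divide the inequality of Lemma 3.1 by $\lambda'=\lambda/(1+\delta)$ and bound its terms.

We have $z'-z=\gamma'v'$ and $\theta'=v'+(1+\nu)\theta$. So (2.7) gives

$$\frac{(r'-r)^\top(z'-z)}{\lambda'}=\Big(\frac{1+\delta}{1+\nu}f-f'\Big)^{\!\top}v'=\big(w+\zeta-(1+\tau)v'\big)^\top v',$$

where

$$\zeta=\tau\Big(\frac{1+\delta}{1+\nu}-1-\nu\Big)\theta+\frac{1+\delta}{1+\nu}\,\omega-\omega'.$$

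Now $2(w-v')^\top v'=\|w\|^2-\|v'\|^2-d_{k+1}^2$, and $\zeta^\top v'\le\|\zeta\|^2/(2\tau)+\tau\|v'\|^2/2$. Also

$$\|w\|^2\le(1+\delta)^2\|v\|^2\le(1-\tau/2)(1+\tau)\|v\|^2.$$

Therefore

$$\frac{(r'-r)^\top(z'-z)}{\lambda'}\le\Big(1-\frac\tau2\Big)\frac{1+\tau}2\|v\|^2-\frac{1+\tau}2\|v'\|^2-\frac{d_{k+1}^2}2+\frac{\|\zeta\|^2}{2\tau}. \tag{3.3}$$

To bound the last term, note that $\|\zeta\|\le\tau\delta\|\theta\|+2\tau\|\nu\theta\|+3\tau^2$. By (3.1) and (3.2),

$$\|\nu\theta\|^2\le\|\nu\|^2+n\tau^2\le 2E_k/C+n\tau^2.$$

Since $C\ge48$, we obtain

$$\frac{\|\zeta\|^2}{2\tau}\le\tau^3\|\theta\|^2+6\tau\|\nu\theta\|^2+14\tau^3\le\frac\tau4E_k+\tau^3\big(\|\theta\|^2+20n\big). \tag{3.4}$$

Next fix a coordinate and omit its index. Put

$$\tilde g=\frac{\gamma'^3\pi}{C\lambda'}=\frac{(1+\delta)g}{(1+\nu)^3}.$$

Using $\gamma-\gamma'=\nu\gamma'$ and $\gamma\ge\gamma'$, we get

$$\frac{(\gamma'-\gamma)(\gamma'\pi'-\gamma\pi)-\frac2p\gamma\gamma'(\sqrt{\pi'}-\sqrt\pi)^2}{\lambda'}\le\frac C{\gamma'}\Big[\nu\big((1+\nu)\tilde g-g'\big)-\frac2p\big(\sqrt{g'}-\sqrt{\tilde g}\big)^2\Big].$$

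We have $1/\gamma'=(1+\nu)/\gamma$. So by the scalar inequality of Lemma A.1, the right side is at most

$$\frac C\gamma\Big[\Big(1-\frac\tau2\Big)\Psi(g)+\tau^3\Big]-\frac C{\gamma'}\Psi(g'). \tag{3.5}$$

By Lemma 3.1, the right side of (3.3) plus the sum of (3.5) over all coordinates is nonnegative. Substituting (3.4), and using $20n\le C\sum_j1/\gamma_j$, gives the result. $\square$

The next lemma shows that the widths do not shrink too far. This is where the harmonic mean enters.

**Lemma 3.3.** For $0\le k\le K$,

$$M_k\le250\,CH+\frac8\epsilon\sum_{i=1}^kE_i.$$

Proof: The case $k=0$ is clear. For $i\ge1$ let

$$\Phi_i=\frac12\Big\|\frac{z^{i-1}-\hat z}{\gamma^i}\Big\|^2,\qquad Y_i=\sum_j\frac{\xi_j}{(\gamma_j^i)^2}.$$

Fix $1\le i\le k$ and omit the superscript $i$. Put $\hat\theta=\hat z/\gamma$ and $u=\theta-\hat\theta$. Then

$$\Phi_i=\tfrac12\|u-v\|^2,\qquad \Phi_{i+1}=\tfrac12\|(1+\nu)u\|^2,\qquad \|\hat\theta\|^2\le Y_i,$$

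where the last inequality uses $|\hat z|=\xi\le e$.

Since $r(\hat x,\hat s)=0$ and $\hat x^\top\hat s=0$, identity (2.2) gives

$$\hat x^\top s+\hat s^\top x\le x^\top s+r^\top(z-\hat z). \tag{3.6}$$

The left side is at least $\sum_j\xi_j\min\{x_j,s_j\}$. On the right side, $r^\top(z-\hat z)=-\lambda f^\top u$ and $x_js_j=\lambda Cg_j/\gamma_j$.

If $|\theta_j|\le1$, then $\max\{x_j,s_j\}\le2\gamma_j$, and so $\min\{x_j,s_j\}\ge\lambda Cg_j/(2\gamma_j^2)$. For the other coordinates, $Cg_j\xi_j/(2\gamma_j^2)\le\tau/2$ by (3.1). Hence

$$f^\top u\le C\sum_jg_j\Big(\frac1{\gamma_j}-\frac{\xi_j}{2\gamma_j^2}\Big)+\frac{n\tau}2. \tag{3.7}$$

In the other direction, $v^\top u\ge\frac12\|u\|^2-\Phi_i$, and

$$(\tau\theta+\omega)^\top u=\tau\|u\|^2+(\tau\hat\theta+\omega)^\top u\ge-\frac{\|\tau\hat\theta+\omega\|^2}{4\tau}.$$

Consequently

$$f^\top u\ge\tfrac12\|u\|^2-\Phi_i-\tfrac\tau2Y_i-\tfrac12\tau^3. \tag{3.8}$$

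Again using (3.1), the change of metric costs

$$\Phi_{i+1}-\tfrac12\|u\|^2\le3\sum_j\nu_j\big(\theta_j^2+\hat\theta_j^2\big)\le3\sum_jg_j\Big(1+\frac{\xi_j}{\gamma_j^2}\Big)+\frac{3n\tau}C. \tag{3.9}$$

Combining (3.7)–(3.9), and then applying (3.2), we find

$$\begin{aligned}\Phi_{i+1}-\Phi_i&\le\frac\tau2Y_i+n\tau+C\sum_jg_j\Big(\frac2{\gamma_j}-\frac{\xi_j}{4\gamma_j^2}\Big)\\&\le\frac\tau2Y_i+n\tau+\frac2\epsilon E_i+C\sum_j\Big(\frac{2\nu_j}{\gamma_j}-\frac{\nu_j\xi_j}{4\gamma_j^2}\Big).\end{aligned} \tag{3.10}$$

The last sum telescopes in $i$, because

$$\frac{\nu^i}{\gamma^i}=\frac1{\gamma^{i+1}}-\frac1{\gamma^i},\qquad\frac{\nu^i}{(\gamma^i)^2}\ge\frac13\Big(\frac1{(\gamma^{i+1})^2}-\frac1{(\gamma^i)^2}\Big).$$

Let $Y=Y_{k+1}$. The widths decrease and $\gamma^1\ge e/2$, so $Y_i\le Y$, $Y_1\le4n$ and $\Phi_1\le2n$. By the Cauchy–Schwarz inequality and (2.4),

$$\sum_j1/\gamma_j^{k+1}\le\sqrt{HY}\le Y/96+24H. \tag{3.11}$$

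Summing (3.10) over $i=1,\dots,k$, and using $K\tau\le C/24$, yields

$$\Phi_{k+1}\le2n+\frac{CY}{48}+\frac{Cn}{24}+\frac2\epsilon\sum_{i=1}^kE_i+\frac{CY}{48}+48CH-\frac C{12}(Y-4n).$$

Since $n\le H$, it follows that

$$\Phi_{k+1}+\frac{CY}{24}\le49CH+\frac2\epsilon\sum_{i=1}^kE_i.$$

Finally, $\|\theta^k\|^2\le4\Phi_{k+1}+2Y$. Together with (3.11) this gives $M_k\le4(\Phi_{k+1}+CY/24)+48CH$, and the lemma follows. $\square$

**Theorem 3.4.** If $H$ is admissible, then $\sum_{k=1}^Kd_k^2\le502K$, and for every $k\le K$,

$$M_k\le501\,CH,\qquad E_k\le H,\qquad \min_j\gamma_j^k\ge\frac1{251H}.$$

The algorithm uses $O(H^{1/3}\ln^5H)$ solves.

Proof: Let $\bar E=\sum_{k=1}^KE_k$. Sum Lemma 3.2 over $0\le k<K$ and insert Lemma 3.3. Since $E_0\le1$, $\tau^3CH=1$ and $64K\tau^2\le\epsilon$,

$$\frac\tau4\bar E+\frac12\sum_kd_k^2\le1+K\tau^3\Big(250CH+\frac{8\bar E}\epsilon\Big)\le251K+\frac\tau8\bar E.$$

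Thus $\sum_kd_k^2\le502K$. Also $\bar E\le2008K/\tau=O(H^{2/3}\ln^{5/3}H)$, which is at most $H$ for $H\ge H_0$.

Moreover $8\bar E/\epsilon\le251/\tau^3=251CH$. So Lemma 3.3 gives the bound on $M_k$, and the bound on the widths follows from $2C/\gamma_j^k\le M_k$.

In each use of Proposition 2.2 we now have $\Lambda=O(\ln H)$. By the Cauchy–Schwarz inequality, $\sum_k(1+d_k)=O(K)$. The total number of solves is therefore $O(K\ln^3H)$, and $K=O(H^{1/3}\ln^{4/3}H)$. $\square$

## 4. Finite Termination

We identify the optimal partition from (3.6), much as in Ye (1992) and in Lemma 3.1 of Anstreicher et al. (1999). Those papers then project onto the optimal face, and the analysis of that projection involves inverses of submatrices of $A$. To avoid this dependence, we run the algorithm again on each face.

**Lemma 4.1.** If $H$ is admissible, then $B=\{j\mid z^K_j>0\}$. Moreover, $x_j^K-r_j^K>0$ for $j\in B$, and $s_j^K+r_j^K>0$ for $j\in N$.

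Proof: Omit the index $K$. For $H\ge H_0$, Theorem 3.4 gives $\|f\|\le H$ and $\|z-\hat z\|\le H$. Hence $\|r\|\le\lambda H^3\le H^{-6}$ by (2.7). By (3.2),

$$x^\top s=\lambda C\sum_j\frac{g_j}{\gamma_j}\le\lambda\Big(\epsilon M_K+\frac{E_K}\epsilon\Big)\le\lambda H^2.$$

Now (3.6) gives $\hat x^\top s+\hat s^\top x\le2H^{-5}$. Since $\xi_j\ge1/H$, we have $s_j\le2H^{-4}$ for $j\in B$, and $x_j\le2H^{-4}$ for $j\in N$.

On the other hand, $\max\{x_j,s_j\}\ge\gamma_j/(2p)\ge H^{-2}$ for every $j$. So $x_j\ge H^{-2}$ on $B$ and $s_j\ge H^{-2}$ on $N$, and all the claims follow. $\square$

The next proof uses $O(1)$ Gaussian eliminations. Each costs $O(m^2n)$ operations, as does a dense solve, and we count each as one solve. We also count solves with the two derived matrices in the proof, which are no larger than $A$.

**Lemma 4.2.** Suppose that we are given $\rho>0$ and $H\ge H_0$ such that some strictly complementary solution has $\xi\le\rho e$ and $\rho\sum_j1/\xi_j\le H$. Then an exact strictly complementary solution of LP and LD can be computed with $O(H^{1/3}\ln^5H)$ solves.

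Proof: Divide $b$ and $c$ by $\rho$, so that $H$ is admissible. By Lemma 4.1, one run of the algorithm gives $B$ and $N$. If one of these sets is empty, the corresponding run below is skipped.

Consider the problem $\min\{0\mid A_Bx_B=b,\ x_B\ge0\}$, with dependent rows deleted. It has the strictly complementary solution $(\hat x_B,0)$, so $H$ is admissible for it. By Lemma 4.1 and (2.1), a second run gives $x_B^*=x^K-r^K>0$ with $A_Bx_B^*=b$.

The affine set $\mathcal S=\{c_N-A_N^\top y\mid A_B^\top y=c_B\}$ contains $\hat s_N$. By elimination, write it as $\tilde c+\operatorname{range}(\tilde A^\top)$, where $\tilde A$ has independent rows. The linear program with data $(\tilde A,0,\tilde c)$ has the strictly complementary solution $(0,\hat s_N)$, so $H$ is admissible for it too. A third run gives $s_N^*=s^K+r^K>0$ in $\mathcal S$.

The vectors $(x_B^*,0)$ and $(0,s_N^*)$ are feasible and strictly complementary. Multiplying them by $\rho$ solves the original problems. $\square$

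We can now give an initialization that uses no information about a solution. In stage $l=1,2,\dots$, try the procedure of Lemma 4.2 with

$$(\rho,H)=(2^i,\,8^kH_0),\qquad\text{for all integers } i \text{ and } k\ge0\text{ with }(1+|i|)2^k\le2^l.$$

A trial is abandoned if it exceeds the number of solves allowed by Lemma 4.2, or if it meets an inconsistent system. We stop as soon as a trial returns a feasible and strictly complementary pair, which can be checked directly. We call this the *complete algorithm*.

**Theorem 4.3.** Let $A$ have full row rank, and let LP have an optimal solution. Define $\xi_{\max}$ and $\kappa$ by (1.1), for any strictly complementary solution.

(a) The complete algorithm returns an exact strictly complementary solution after $O(U\ln^6(1+U))$ solves, where $U=(1+|\ln\xi_{\max}|)(n\kappa)^{1/3}$.

(b) If a bound $\rho\ge\xi_{\max}$ is given, then trying $H=8^kH_0$ for $k=0,1,\dots$ takes $O(V\ln^5(1+V))$ solves, where $V=(\rho\sum_j1/\xi_j)^{1/3}$.

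The implied constants are absolute.

Proof: In stage $l$, each $k\le l$ occurs with fewer than $2^{l-k+1}$ values of $i$, and each such trial costs $O(2^kl^5)$ solves. The stage therefore costs $O(2^ll^6)$ solves.

Take $i=\lceil\log_2\xi_{\max}\rceil$, and the least $k\ge0$ with $8^kH_0\ge2n\kappa$. This trial satisfies the hypothesis of Lemma 4.2, and it occurs in a stage with $2^l=O(U)$. Summing over the stages proves (a). Part (b) follows by summing the costs in Lemma 4.2 over $k$. $\square$

## 5. Random Linear Programs

We consider two models, both with $n\ge2$. Neither requires the matrix to be random.

**Planted Model.** Let a matrix $A$, a partition $(B,N)$ of the variables, and vectors $\hat y$ and $\xi$ have any joint distribution such that $A$ has full row rank and each $\xi_j$ has the $|N(0,1)|$ distribution. Let

$$\hat x=\begin{pmatrix}\xi_B\\0\end{pmatrix},\qquad\hat s=\begin{pmatrix}0\\\xi_N\end{pmatrix},\qquad b=A\hat x,\qquad c=\hat s+A^\top\hat y.$$

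With probability one, $(\hat x,\hat s)$ is a strictly complementary solution. The model TDMV1 of Anstreicher et al. (1999) is the special case in which $B$ is fixed, $A$ is Gaussian, and all the random entries are independent. Here $A$ may instead be a fixed sparse or ill-conditioned matrix, or may be chosen by an adversary who knows $\xi$. Any degree of primal or dual degeneracy is allowed.

**Perturbed Model.** Fix a matrix $A$ of full row rank, vectors $\bar b$ and $\bar c$, and $\sigma>0$. Let

$$b=\bar b+\sigma Aq,\qquad c=\bar c+\sigma q',$$

where $q$ and $q'$ are independent standard Gaussian vectors in $\mathbf R^n$. Up to a translation of $x$, the perturbation of $b$ amounts to replacing the bounds $x\ge0$ by $x\ge-\sigma q$.

## 6. Probabilistic Analysis

By Theorem 4.3, the main task is to bound $\Sigma=\sum_j1/\xi_j$. This variable can have infinite mean, but we need only a fractional moment. By Lemma A.2, such a moment is controlled by the marginal distributions of the $\xi_j$. In particular we never condition on the optimality of a basis, which is the source of the difficulties described by Anstreicher et al. (1999).

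For the Perturbed Model, we bound the marginals by the isolation argument familiar from Beier and Vöcking (2006).

**Lemma 6.1.** In the Perturbed Model, let $\mathcal A$ be the event that LP has an optimal solution. Almost surely on $\mathcal A$, the optimal pair $(\hat x,\hat s)$ is unique and strictly complementary. Moreover, $\Pr[\mathcal A,\ \xi_j\le t]\le t/\sigma$ for all $j$ and all $t>0$.

Proof: The pair $(b,c)$ has a density. So with probability one every basis is primal and dual nondegenerate, which proves the first claim.

Fix all the Gaussian variables except $q_j'$. Suppose that for each of two values $c_j'<c_j''$ of $c_j$ there is a unique optimal pair, with $0<\hat s_j\le t$. Start from the solution for $c_j'$, and increase both $c_j$ and $\hat s_j$ by $c_j''-c_j'$. Since $\hat x_j=0$, feasibility and complementarity are preserved. Uniqueness then gives $c_j''-c_j'<t$.

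All such values of $c_j$ therefore lie in an interval of length $t$, which has probability at most $t/(\sigma\sqrt{2\pi})$. The same argument applies to the event $0<\hat x_j\le t$, on increasing $\sigma q_j$ and $\hat x_j$ together. Adding the two bounds completes the proof. $\square$

**Theorem 6.2.** In the Perturbed Model, let $\rho\ge\sigma$ be given. Let $\mathcal A_\rho$ be the event that LP has an optimal solution with $\xi_{\max}\le\rho$. On this event, the procedure of Theorem 4.3(b) finds an exact optimal solution, and its number $T$ of solves satisfies

$$\mathbf E\big[T\,\mathbf 1_{\mathcal A_\rho}\big]=O\big((n\rho/\sigma)^{1/3}\ln^7(n\rho/\sigma)\big).$$

Proof: Let $V=(\rho\Sigma)^{1/3}$ on $\mathcal A_\rho$, and let $V=0$ otherwise. By Lemmas 6.1 and A.2,

$$\mathbf E[V^{3/2}]\le\mathbf E[V^2]^{3/4}=O\big((n\rho\ln n/\sigma)^{1/2}\big).$$

On $\mathcal A_\rho$ we have $V\ge1$, and so $T=O(V\ln^6(1+V))$. Now apply Lemma A.3. $\square$

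We come now to the main probabilistic result.

**Theorem 6.3.** Apply the complete algorithm of Section 4 to an instance of the Planted Model. It terminates almost surely with an exact strictly complementary solution, and the expected number of solves is $O(n^{1/3}\ln^7n)$. The implied constant is absolute.

Proof: With $U$ as in Theorem 4.3, we have

$$U^{3/2}=(1+|\ln\xi_{\max}|)^{3/2}\,\xi_{\max}^{1/2}\,\Sigma^{1/2}.$$

Hölder's inequality gives

$$\mathbf E[U^{3/2}]\le\mathbf E\big[(1+|\ln\xi_{\max}|)^6\xi_{\max}^2\big]^{1/4}\ \mathbf E\big[\Sigma^{2/3}\big]^{3/4}.$$

For $t>0$ we have $(1+|\ln t|)^6t^2=O(1+t^3)$. The union bound $\Pr[\xi_{\max}>t]\le2n\exp(-t^2/2)$ gives $\mathbf E[\xi_{\max}^3]=O(\ln^{3/2}n)$. So the first factor is $O(\ln^{3/8}n)$.

Since $\Pr[\xi_j\le t]\le t$, Lemma A.2 shows that the second factor is $O((n\ln n)^{1/2})$. Therefore

$$\mathbf E[U^{3/2}]^{2/3}=O(n^{1/3}\ln^{7/12}n).$$

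Theorem 4.3(a) and Lemma A.3 complete the proof. $\square$

## 7. Relation to Other Algorithms

Theorem 4.3 applies to every solvable linear program, but it improves on $\sqrt n$ only when $\kappa$ is well below $\sqrt n$. It is therefore not a new worst-case bound in terms of $n$ alone. When $m$ is much smaller than $n^{2/3}$, the method of Lee and Sidford (2019) may need fewer solves.

Our bounds count linear systems, which is the natural measure when $A$ has structure that a solver can exploit, or when the systems are solved in parallel. For dense matrices, Jiang, Kyng, and Zöcklein (2026) solve linear programs to high accuracy in essentially matrix multiplication time. Each of their few long steps uses an explicit inverse and a long sequence of coordinate updates. We claim no improvement in total arithmetic in that setting.

We prove no lower bound, but lowering the exponent $1/3$ in Theorem 4.3 would have consequences elsewhere. Suppose that $t>0$ and $t\ge2\min_y\|Wy-a\|_\infty$. Finding $y$ with $\|Wy-a\|_\infty\le t$ is an instance of LD with $b=0$. It has a solution with all slacks in $[t/2,3t/2]$, so $\kappa\le3$. The best published bound for this problem has exponent $1/3$ (Jambulapati, Liu, and Sidford 2022), and a smaller exponent in Theorem 4.3 would improve it when the two dimensions of $W$ are comparable.

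Finally, the algorithm does not detect infeasibility, and its constants were chosen for ease of proof. Theorem 6.3 does not cover the model TDMV2 of Anstreicher et al. (1999), whose planted solution is not strictly complementary.

## Appendix

Here we prove the two deferred statements of Section 2 and three elementary lemmas.

**Proof of Lemma 2.1:** For $t\ge0$ we have $\phi'(-t)=\frac12(1+t)^{-p-1}=1-\phi'(t)$. Also

$$0<\phi''(t)=\tfrac{p+1}2(1+|t|)^{-p-2}\le(p+1)\phi'(t)$$

for all $t$. This proves (a).

The first part of (b) is clear. For the second, $(1+|t|)^2\pi(t)\le(1+|t|)^{3-p}/(2p)\le2^{-p}$ when $|t|\ge1$ and $p\ge4$.

For (c), let $t\ge0$, and put $\alpha=\phi'(t)/\phi(t)$ and $\beta=\phi'(-t)/\phi(-t)=p/(1+t)$. We have $\frac12\le\phi'(t)\le1$, and

$$\frac{1+t}{2p+1}\le\max\Big\{t,\frac1{2p}\Big\}\le\phi(t)\le1+t.$$

Hence $1/(2p)\le\alpha/\beta\le3$, and so $(\alpha-\beta)^2\le2p\alpha\beta$. It follows that

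$$\big((\sqrt\pi)'(t)\big)^2=\tfrac14\pi(t)(\alpha-\beta)^2\le\tfrac p2\,\phi'(t)\phi'(-t).$$

By symmetry this holds for all $t$. Take square roots, integrate between $t$ and $t'$, and apply the Cauchy–Schwarz inequality. $\square$

**Proof of Proposition 2.2:** For fixed $\gamma$, each $x_j$ increases and each $s_j$ decreases with $\theta_j$. So (2.2) gives

$$\Delta\theta^\top\Delta G=\Delta z^\top\Delta r\ge\|\Delta r\|^2\ge\|\Delta G\|^2.$$

Thus $G$ is monotone and 1-Lipschitz. For $\alpha\ge\mu$, the map

$$F_\alpha(\theta)=G(\theta)+\mu(\theta-\theta^c)+(\alpha-\mu)(\theta-\bar\theta)$$

is continuous and $\alpha$-strongly monotone. It therefore has a unique zero $\theta(\alpha)$, and $\theta(\mu)=\theta^*$.

*Continuation in $\alpha$.* For $\alpha>\mu$, monotonicity of $F_\mu$ gives $(\theta(\alpha)-\bar\theta)^\top(\theta(\alpha)-\theta^*)\le0$. Hence $\|\theta(\alpha)-\bar\theta\|\le d$. For $\mu\le\alpha'\le\alpha$, strong monotonicity gives

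$$\|\theta(\alpha)-\bar\theta\|\le\frac{\|F_\mu(\bar\theta)\|}\alpha,\qquad\|\theta(\alpha')-\theta(\alpha)\|\le\Big(\frac\alpha{\alpha'}-1\Big)\|\theta(\alpha)-\bar\theta\|. \tag{A.1}$$

Let $\eta=1/(10(p+1))$, and assume without loss of generality that $\iota\le\eta$. We maintain a point $\tilde\theta$ within distance $\eta$ of $\theta(\alpha)$. Initially $\tilde\theta=\bar\theta$ and $\alpha=\mu+\|F_\mu(\bar\theta)\|/\eta$.

In each round we replace $\alpha$ by

$$\max\Big\{\mu,\ \alpha\Big/\Big(1+\frac\eta{1+\|\tilde\theta-\bar\theta\|}\Big)\Big\}.$$

By (A.1), $\tilde\theta$ is within $2\eta$ of the new $\theta(\alpha)$. We then refine $\tilde\theta$ to accuracy $\iota$ as described below, and stop if $\alpha=\mu$.

Initially $\alpha/\mu\le1+(1+1/\mu)d/\eta$, and always $\|\tilde\theta-\bar\theta\|\le d+1$. So there are $O(p(1+d)\Lambda)$ rounds. It remains to show that one refinement takes $O(\Lambda)$ solves.

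*Refinement.* We use a local extension, as in Kathuria, Liu, and Sidford (2020). Write $F_\alpha(\theta)=G(\theta)+\alpha(\theta-\theta^a)$. Let $\phi_j$ agree with $\phi$ on $[\tilde\theta_j-2\eta,\tilde\theta_j+2\eta]$, and continue it along its tangent lines outside this interval. Define

$$\tilde x_j=\gamma_j\phi_j(\theta_j)+\frac{\alpha(\theta_j-\theta_j^a)}{\gamma_j},\qquad\tilde s_j=\gamma_j\big(\phi_j(\theta_j)-\theta_j\big)-\frac{\alpha(\theta_j-\theta_j^a)}{\gamma_j},$$

and let $R(\theta)=r(\tilde x,\tilde s)$. By (2.1), $R=F_\alpha/\gamma$ wherever $\|\theta-\tilde\theta\|_\infty\le2\eta$. In particular $R(\theta(\alpha))=0$.

Let $D_1$ and $D_2$ be the diagonal matrices of the derivatives of $\tilde x$ and $-\tilde s$ at $\tilde\theta$. Their diagonal entries are $\gamma_j\phi'(\pm\tilde\theta_j)+\alpha/\gamma_j$. By Lemma 2.1(a), the derivatives at any other point differ from these by a relative amount of at most $\exp(1/5)-1<1/4$.

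Starting at $\tilde\theta$, perform the simplified Newton iteration

$$\theta^+=\theta-(PD_1+QD_2)^{-1}R(\theta).$$

Put $h=\theta-\theta(\alpha)$ and $h^+=\theta^+-\theta(\alpha)$. By the mean value theorem,

$$R(\theta)=PD_1(h+h_1)+QD_2(h+h_2),\qquad |h_1|,\,|h_2|\le|h|/4.$$

Hence $PD_1(h^++h_1)+QD_2(h^++h_2)=0$. Both terms must vanish, so $D_1(h^++h_1)$ is orthogonal to $D_2(h^++h_2)$. (The same argument shows that $PD_1+QD_2$ is nonsingular.)

In the norm $\|h\|_*^2=h^\top D_1D_2h$, this orthogonality says that

$$\|h^++(h_1+h_2)/2\|_*=\|(h_1-h_2)/2\|_*.$$

Therefore $\|h^+\|_*\le\|h\|_*/2$. The diagonal entries of $D_1$ and $D_2$ lie between $\alpha$ and $(1+\alpha)/\min_j\gamma_j$. So accuracy $\iota$ is reached after

$$\Big\lceil\log_2\frac{1+1/\mu}{\iota\,\min_j\gamma_j}\Big\rceil=O(\Lambda)$$

steps. Each step takes two solves. One evaluates $R$. The other computes the Newton direction $D_2^{-1}(R+A^\top y)$ from $AD_1D_2^{-1}A^\top y=A(I-D_1D_2^{-1})R$. $\square$

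**Lemma A.1.** Let $g,g'>0$, $\nu=\min\{g,\epsilon\}$ and $\tilde g=(1+\delta)g/(1+\nu)^3$. Then, under (2.5),

$$(1+\nu)\Big[\Psi(g')+\nu\big((1+\nu)\tilde g-g'\big)-\frac2p\big(\sqrt{g'}-\sqrt{\tilde g}\big)^2\Big]\le\Big(1-\frac\tau2\Big)\Psi(g)+\tau^3.$$

Proof: Let $\psi(t)=\min\{t,\epsilon\}$. For $0<t_1\le t_2$, concavity gives

$$\psi(t_2)-\psi(t_1)\le\epsilon(1-t_1/t_2)\le2\epsilon\big(1-\sqrt{t_1/t_2}\big)\le 2\epsilon\big(\sqrt{t_2/t_1}-1\big).$$

Thus $|\psi(t)-\psi(g)|\le2\epsilon|1-\sqrt{g/t}|$ for all $t>0$. Integrating between $g$ and $g'$, we obtain

$$\Psi(g')-\nu g'=-\frac{\nu^2}2+\int_g^{g'}\big(\psi(t)-\psi(g)\big)\,dt\le-\frac{\nu^2}2+2\epsilon\big(\sqrt{g'}-\sqrt g\big)^2.$$

We have $4\epsilon=2/p$ and $1-3\nu\le\tilde g/g\le1+\delta$. Consequently

$$2\epsilon\big(\sqrt{g'}-\sqrt g\big)^2\le\frac2p\big(\sqrt{g'}-\sqrt{\tilde g}\big)^2+4\epsilon g\max\{3\nu,\delta\}^2.$$

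The left side of the lemma is therefore at most $\Psi(g)+J$, where

$$J=\nu g\,\frac{\delta-\nu}{1+\nu}+8\epsilon g\max\{3\nu,\delta\}^2.$$

If $\nu\ge\tau$, then $\delta\le\nu/8$, and

$$J\le\nu^2g\Big(72\epsilon-\frac7{8(1+\epsilon)}\Big)\le-\frac{\nu^2g}2\le-\frac\tau2\Psi(g).$$

If $\nu<\tau$, then $g=\nu$ because $\tau\le\epsilon$. In this case $J\le\tau^3/8+72\epsilon\tau^3\le\tau^3/2$, while $\tau\Psi(g)/2\le\tau^3/4$. The lemma follows in both cases. $\square$

**Lemma A.2.** Let $n\ge2$, and let $\xi_1,\dots,\xi_n$ be positive on an event $\mathcal A$. Suppose that $\Pr[\mathcal A,\ \xi_j\le t]\le t/\sigma$ for all $j$ and all $t>0$. Then

$$\mathbf E\Big[\mathbf 1_{\mathcal A}\Big(\sum_j1/\xi_j\Big)^{2/3}\Big]=O\big((n\ln n/\sigma)^{2/3}\big).$$

Proof: Let $a_j=\sigma/\xi_j$ on $\mathcal A$, and $a_j=0$ otherwise. Then $\Pr[a_j\ge t]\le1/t$. Hence $\mathbf E[\min\{a_j,n\}]\le1+\ln n$, and

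$$\mathbf E\big[\max\{a_j-n,0\}^{2/3}\big]\le\int_0^\infty\frac{dt}{n+t^{3/2}}=O(n^{-1/3}).$$

Since $t^{2/3}$ is subadditive and concave, $\mathbf E[(\sum_ja_j)^{2/3}]\le(n+n\ln n)^{2/3}+O(n^{2/3})$. $\square$

**Lemma A.3.** If $U\ge0$, $u\ge1$ and $\mathbf E[U^{3/2}]\le u^{3/2}$, then $\mathbf E[U\ln^6(1+U)]=O(u\ln^6(1+u))$.

Proof: We have $\ln(1+U)\le\ln(1+u)+\ln(1+U/u)$. Now use $\mathbf E[U]\le u$, together with the bound $t\ln^6(1+t)=O(t^{3/2})$ at $t=U/u$. $\square$

## References

Andersen, E. D., Y. Ye (1999). On a homogeneous algorithm for the monotone complementarity problem. *Math. Programming* **84** 375-399.

Anstreicher, K. M., J. Ji, F. A. Potra, Y. Ye (1993). Average performance of a self-dual interior point algorithm for linear programming. In *Complexity in Numerical Optimization*, P. Pardalos (ed.), World Scientific, 1-15.

Anstreicher, K. M., J. Ji, F. A. Potra, Y. Ye (1999). Probabilistic analysis of an infeasible-interior-point algorithm for linear programming. *Math. Oper. Res.* **24** 176-192.

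Beier, R., B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **35** 855-881.

Carmon, Y., A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian (2020). Acceleration with a ball optimization oracle. *Advances in Neural Information Processing Systems* **33**.

Chen, C., O. L. Mangasarian (1996). A class of smoothing functions for nonlinear and mixed complementarity problems. *Comput. Optim. Appl.* **5** 97-138.

Christiano, P., J. A. Kelner, A. Mądry, D. A. Spielman, S.-H. Teng (2011). Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *Proc. 43rd STOC*.

Dunagan, J., D. A. Spielman, S.-H. Teng (2011). Smoothed analysis of condition numbers and complexity implications for linear programming. *Math. Programming* **126** 315-350.

Goldman, A. J., A. W. Tucker (1956). Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 53-97.

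Halpern, B. (1967). Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** 957-961.

Jambulapati, A., Y. P. Liu, A. Sidford (2022). Improved iteration complexities for overconstrained $p$-norm regression. *Proc. 54th STOC*; arXiv:2111.01848.

Jiang, R., T. Yoon (2026). Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212.

Jiang, S., R. Kyng, G. Zöcklein (2026). Solving linear programs in truly matrix multiplication time. arXiv:2612.24403.

Kathuria, T., Y. P. Liu, A. Sidford (2020). Unit capacity maxflow in almost $O(m^{4/3})$ time. *Proc. 61st FOCS*.

Lee, Y. T., A. Sidford (2019). Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. arXiv:1910.08033.

Mądry, A. (2013). Navigating central path with electrical flows: From flows to matchings, and back. *Proc. 54th FOCS*.

Potra, F. A. (1994). A quadratically convergent predictor-corrector method for solving linear programs from infeasible starting points. *Math. Programming* **67** 383-406.

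Renegar, J. (1988). A polynomial-time algorithm, based on Newton's method, for linear programming. *Math. Programming* **40** 59-93.

Todd, M. J. (1991). Probabilistic models for linear programming. *Math. Oper. Res.* **16** 671-693.

Vladu, A. (2025). Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices. *Proc. 57th STOC*.

Xiong, Z. (2025). High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728.

Ye, Y. (1992). On the finite convergence of interior-point algorithms for linear programming. *Math. Programming* **57** 325-335.

Ye, Y., M. J. Todd, S. Mizuno (1994). An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. *Math. Oper. Res.* **19** 53-67.

Zhang, H., W. Wu, C. Zhang, C. Fang, H. Li, Z. Lin (2026). Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462.

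Zhang, X., L. Chen, L. Pan, C. Liu, J. Yang, J. Zhang (2026). Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557.
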